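# A Level-by-level Regret Analysis for Contextual Bandits with Pseudo-rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit SupLinPRUCB, the linear contextual bandit algorithm of Chou, Chiang, Lin and Lu (2014) that trains its non-selected actions on pseudo-rewards. Their main theorem bounds its regret by $\mathcal{O}(\sqrt{dKT\ln^3(KT/\delta)})$ with probability $1-\delta$. We give a short, self-contained proof. The idea is to exchange the two loops of the algorithm, so that each level is finished before the next one starts. Each level is then a fixed-design least-squares problem, and only the Hoeffding–Azuma inequality and a determinant count are needed. The resulting bound is smaller by a factor of $\sqrt{\ln(KT/\delta)}$. We also examine a boundedness property of the pseudo-rewards that the original proof takes for granted. We prove it for a suitable ridge parameter and show that it cannot be dropped in general.

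**Keywords:** contextual bandit, pseudo-reward, regret analysis

## 1. Introduction

We consider the *contextual bandit problem* with linear payoffs (Auer, 2002; Chu et al., 2011). Over $T$ iterations, a learner sees a $d$-dimensional context, selects one of $K$ actions, and observes the reward of that action alone. Chou et al. (2014) proposed to replace the missing rewards by optimistic guesses, called *pseudo-rewards*, which are forgotten at a geometric rate $\eta$. Their algorithm SupLinPRUCB has a confidence parameter $\alpha$, an optimism parameter $\beta$ and a ridge parameter $\lambda$. Their Theorem 3 asserts that there is an $\alpha=\mathcal{O}(\sqrt{\ln(TK/\delta)})$ such that, for all $\beta=\mathcal{O}(\alpha)$ and all constant $\eta\in[0,1)$,

$$\text{regret}(T)=\mathcal{O}\Big(\sqrt{dKT\ln^3(KT/\delta)}\Big)\quad\text{with probability } 1-\delta. \tag{1}$$

Much of their proof lies in earlier papers. It imports an independence lemma and an elimination lemma from Auer (2002). From Chu et al. (2011) it imports a confidence bound and a bound on sums of confidence widths, the latter resting on an eigenvalue-perturbation argument.

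We analyze the same algorithm in a different order. SupLinPRUCB loops over the iterations and, inside each iteration, over accuracy levels. Exchanging the loops changes no decision. Afterwards, each level receives a complete list of iterations whose rewards have not yet been read, so the required independence is immediate. The regularizer and the pseudo-rewards become extra rows of one least-squares system. The cost of a level follows from counting its iterations, so we neither sum widths nor track eigenvalues.

One point needs care. The original proof treats every pseudo-reward as lying within $2+\beta$ of the true mean, although the pseudo-code caps pseudo-rewards only from above. We prove (1) under both readings:

- with that bound in force, for every constant $\lambda>0$;
- for the pseudo-code exactly as printed, with a suitable $\lambda$, a parameter that the original statement leaves open.

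The distinction is real: with $\lambda=1$, the printed algorithm can have nearly linear regret.

Section 2 describes the setting, the algorithm and related work. Section 3 contains the whole proof, and Section 4 concludes. Appendix A gives the counterexample, which the proof does not use.

## 2. Preliminaries

Write $[N]=\{1,\dots,N\}$ and $\|\mathbf{x}\|_{\mathbf{M}}=\sqrt{\mathbf{x}^\top\mathbf{M}\mathbf{x}}$. The contexts $\mathbf{x}_1,\dots,\mathbf{x}_T$ and the unknown vectors $\mathbf{u}_1,\dots,\mathbf{u}_K$ lie in the unit ball of $\mathbb{R}^d$. The reward $r_{t,a}\in[0,1]$ has mean $\mu_{t,a}=\mathbf{u}_a^\top\mathbf{x}_t$. As in the model of Chu et al. (2011), which Chou et al. (2014) adopt, the contexts are fixed in advance and the rewards of different iterations are independent. If $a_t$ is the selected action and $a_t^*$ maximizes $\mu_{t,a}$, then

$$\text{regret}(T)=\sum_{t\in[T]}(r_{t,a_t^*}-r_{t,a_t}).$$

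For $\alpha,\lambda>0$, $\beta\ge0$, $\eta\in[0,1)$ and $\delta\in(0,1)$, put

$$\rho=\frac{2+\beta}{\sqrt{1-\eta}},\qquad \gamma=1+\alpha+\rho,\qquad \alpha_0=\sqrt{\ln(2KT/\delta)}.$$

**The Algorithm.** The subroutine BaseLinPRUCB receives $\mathbf{x}_t$ and a set $\Psi\subseteq[t-1]$. For each action $a$, it starts with $\mathbf{V},\hat{\mathbf{V}},\mathbf{z},\hat{\mathbf{z}}$ equal to zero and maintains

$$\hat{\mathbf{Q}}=\lambda\mathbf{I}+\mathbf{V}+\hat{\mathbf{V}},\qquad \mathbf{w}=\hat{\mathbf{Q}}^{-1}(\mathbf{z}+\hat{\mathbf{z}}).$$

It processes $\tau\in\Psi$ in increasing order. If $a_\tau=a$, it adds $\mathbf{x}_\tau\mathbf{x}_\tau^\top$ to $\mathbf{V}$ and $r_{\tau,a}\mathbf{x}_\tau$ to $\mathbf{z}$. Otherwise it forms the pseudo-reward

$$p_{\tau,a}=\min\big(\mathbf{w}^\top\mathbf{x}_\tau+\beta\|\mathbf{x}_\tau\|_{\hat{\mathbf{Q}}^{-1}},\,1\big) \tag{2}$$

and sets $\hat{\mathbf{V}}:=\eta\hat{\mathbf{V}}+\mathbf{x}_\tau\mathbf{x}_\tau^\top$ and $\hat{\mathbf{z}}:=\eta\hat{\mathbf{z}}+p_{\tau,a}\mathbf{x}_\tau$. Finally, with $\hat c=\|\mathbf{x}_t\|_{\hat{\mathbf{Q}}^{-1}}$, it returns

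$$\text{width}_a=\gamma\hat c,\qquad \text{ucb}_a=\mathbf{w}^\top\mathbf{x}_t+\text{width}_a.$$

SupLinPRUCB keeps an initially empty set $\Psi^{(s)}$ for each level $s\ge1$. Iteration $t$ enters level 1 with the candidate set $A=[K]$. At level $s$, it calls the subroutine on $\Psi^{(s)}$ and follows the first rule that applies.

1. *Explore.* If some $a\in A$ has $\text{width}_a>2^{-s}$, select it and store $t$ in $\Psi^{(s)}$. If several qualify, use any fixed rule that ignores the rewards.
2. *Exploit.* If all $a\in A$ have $\text{width}_a\le1/\sqrt T$, select one with the largest ucb.
3. *Eliminate.* Keep the $a\in A$ with $\text{ucb}_a\ge\max_{b\in A}\text{ucb}_b-2^{1-s}$, and move to level $s+1$.

The third rule applies only if $2^s<\sqrt T$, so certainly no more than $T$ levels are used.

**The Size of the Pseudo-rewards.** Our analysis works under either of two conditions.

- **(A)** Every pseudo-reward satisfies $|p_{\tau,a}-\mu_{\tau,a}|\le2+\beta$.
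- **(B)** The pseudo-rewards are given by (2), and $\beta+\sqrt\lambda\ge\alpha_0+2/\sqrt{1-\eta}$.

Condition (A) is the bound that Chou et al. (2014) regard as part of the definition when proving their Lemma 2. It is guaranteed if (2) is also floored at any value in $[-1-\beta,0]$. Condition (B) only restricts the parameters of the unmodified algorithm.

**Concentration.** We use the following inequality (Hoeffding, 1963; Azuma, 1967). Let $D_1,\dots,D_n$ be martingale differences, where $D_i$, given the past, lies in an interval of fixed length $\ell_i$. Then for $z>0$,

$$\Pr\Big[\sum_i D_i>z\Big(\sum_i\ell_i^2\Big)^{1/2}\Big]\le e^{-2z^2}. \tag{3}$$

**Related Work.** The levels and the elimination argument are due to Auer (2002). So is the insight that the contents of a level depend only on rewards from lower levels. Later sharp analyses express this insight through his conditional-independence lemma (see Li et al., 2019, Proposition 1), and Han et al. (2020) describe it as successive masking and revealing of information. Our exchange of loops is a direct way to use the same insight. It makes the analysis resemble that of phased elimination on a fixed action set (Lattimore and Szepesvári, 2020, Chapter 22; Wang, 2026). Fixed contexts matter for such arguments; see Jin (2026) for the adaptive case.

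Lemma 1 below is the standard elliptical potential count (Lattimore and Szepesvári, 2020, Exercise 19.3; Kim et al., 2021). Zhang et al. (2023) apply it to the levels of SupLinUCB, but their confidence radius grows like $\sqrt d$, which is too large for (1). Saving a logarithmic factor through the geometric growth of the levels is due to Li et al. (2019). Bounding the pseudo-reward error by Cauchy–Schwarz and a geometric series is the idea of Chou et al. (2014).

## 3. Level-by-level Analysis of SupLinPRUCB

**Exchanging the Loops.** What iteration $t$ does at level $s$ depends only on its candidate set and on the earlier iterations stored at level $s$. We therefore obtain the same run by executing one level at a time.

Level $s$ receives a *list*, consisting of the iterations not yet decided together with their candidate sets. It scans the list in time order, decides some iterations, and hands the rest to level $s+1$. It reads only the rewards of the iterations that it stores.

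**Analyzing One Level.** We first bound the number of stored iterations.

**Lemma 1** *Level $s$ stores at most $4^sN$ iterations, where $N=2\gamma^2dK\ln(1+T/\lambda)$.*

**Proof** Fix an action, let $n$ be the number of times level $s$ explores it, and put $\varepsilon=2^{-s}/\gamma\le1$. Let $\mathbf{Q}=\lambda\mathbf{I}+\mathbf{V}\preceq\hat{\mathbf{Q}}$. Each of these explorations multiplies $\det\mathbf{Q}$ by $1+\|\mathbf{x}_t\|^2_{\mathbf{Q}^{-1}}\ge1+\hat c^2>1+\varepsilon^2$. The determinant starts at $\lambda^d$ and never exceeds $(\lambda+T)^d$. Hence

$$n\varepsilon^2/2\le n\ln(1+\varepsilon^2)\le d\ln(1+T/\lambda).$$

Summing over the $K$ actions gives the claim. ■

Next we show that the widths are valid.

**Lemma 2** *Let $\alpha\ge\alpha_0+\sqrt\lambda-1$, and assume (A) or (B). With probability at least $1-\delta/2$, every call of the subroutine satisfies $|\mathbf{w}^\top\mathbf{x}_t-\mu_{t,a}|\le\text{width}_a$ for every action $a$.*

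**Proof** Fix a level and condition on the list it receives, which has finitely many possible values. The earlier levels produced this list without reading the rewards of any iteration on it, so those rewards keep their original independent distributions. Since widths do not involve rewards, the list also determines which iterations the level stores and which actions it selects in them.

Fix an iteration $t$ on the list and an action $a$. The vector $\mathbf{w}$ is the least-squares solution of a system $\mathbf{Z}\mathbf{w}\approx\mathbf{y}$ with $\mathbf{Z}^\top\mathbf{Z}=\hat{\mathbf{Q}}$. Its rows and targets are of three kinds:

- *real rows* $(\mathbf{x}_\tau,\ r_{\tau,a})$;
- *ridge rows* $(\sqrt\lambda\,\mathbf{e}_i,\ 0)$, one for each standard basis vector $\mathbf{e}_i$;
- *pseudo rows* $\eta^{j/2}(\mathbf{x}_\tau,\ p_{\tau,a})$, with $j=0,1,\dots$ from the newest to the oldest.

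Put $\mathbf{v}=\mathbf{Z}\hat{\mathbf{Q}}^{-1}\mathbf{x}_t$. This vector is determined by the list, $\|\mathbf{v}\|=\hat c$, and

$$\mathbf{w}^\top\mathbf{x}_t-\mu_{t,a}=\mathbf{v}^\top(\mathbf{y}-\mathbf{Z}\mathbf{u}_a).$$

By (3), the real rows contribute at most $\alpha_0\hat c$ in absolute value, except with probability $2e^{-2\alpha_0^2}\le\delta/(2KT^2)$. A union bound makes this hold for all levels, iterations and actions with probability at least $1-\delta/2$. Assume that it does.

On the ridge rows, $\mathbf{y}-\mathbf{Z}\mathbf{u}_a$ has norm at most $\sqrt\lambda$. On the pseudo rows it has norm at most $M/\sqrt{1-\eta}$, where $M$ is any bound on their errors $|p_{\tau,a}-\mu_{\tau,a}|$. Cauchy–Schwarz gives

$$|\mathbf{w}^\top\mathbf{x}_t-\mu_{t,a}|\le\Big(\alpha_0+\sqrt\lambda+\frac{M}{\sqrt{1-\eta}}\Big)\hat c. \tag{4}$$

This is at most $\gamma\hat c$ when $M\le2+\beta$, which settles case (A).

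In case (B), we can take $M=2$, by induction along the list. Indeed, the pseudo-reward $p_{t,a}$, if there is one, is computed from the same $\mathbf{w}$ and $\hat c$ as in (4). By (4), (B) and $\hat c\le1/\sqrt\lambda$,

$$\mathbf{w}^\top\mathbf{x}_t+\beta\hat c\ \ge\ \mu_{t,a}-2\sqrt\lambda\,\hat c\ \ge\ \mu_{t,a}-2.$$

Thus $\mu_{t,a}-2\le p_{t,a}\le1$, and the induction continues. ■

**Summing over the Levels.** The two lemmas yield the main result.

**Theorem 3** *Let $\alpha\ge\alpha_0+\sqrt\lambda-1$, and assume (A) or (B). With probability at least $1-\delta$, SupLinPRUCB satisfies*

$$\text{regret}(T)\le32\gamma\sqrt{dKT\ln(1+T/\lambda)}+2\sqrt T+\sqrt{2T\ln(2/\delta)}.$$

**Proof** Work on the event of Lemma 2, where $\mu_{t,a}\le\text{ucb}_a\le\mu_{t,a}+2\,\text{width}_a$. Write $\mu_t^*=\mu_{t,a_t^*}$, and call $\mu_t^*-\mu_{t,a}$ the *gap* of $a$.

Suppose iteration $t$ eliminates at level $s$ with $a_t^*\in A$. All widths in $A$ are at most $2^{-s}$, so the largest ucb lies in $[\mu_t^*,\ \mu_t^*+2^{1-s}]$. Hence $a_t^*$ survives, and every survivor has $\mu_{t,a}\ge\text{ucb}_a-2^{1-s}\ge\mu_t^*-2^{2-s}$. By induction, $a_t^*$ is always a candidate, and all candidates at level $s$ have gap at most $8\cdot2^{-s}$. It also follows that exploiting selects an action with gap at most $2/\sqrt T$.

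Let $\Delta_t$ be the gap of $a_t$, and let $\xi=\sqrt{2N/T}$. Exploring at a level with $2^{-s}\le\xi$ costs at most $8\xi$ per iteration. Applying Lemma 1 to the other levels gives

$$\sum_t\Delta_t\le2\sqrt T+8\xi T+\sum_{s:\,2^s<1/\xi}8\cdot2^sN\le2\sqrt T+8\xi T+\frac{16N}{\xi}=2\sqrt T+16\sqrt{2NT}.$$

Finally, in the original time order, the variables $r_{t,a_t^*}-r_{t,a_t}-\Delta_t$ are martingale differences with ranges of length 2. By (3), their sum exceeds $\sqrt{2T\ln(2/\delta)}$ with probability at most $\delta/2$. Substituting $N$ completes the proof. ■

**Recovering the Original Statement.** Let $\beta=\mathcal{O}(\alpha)$ and let $\eta$ be constant.

- Under (A), take any constant $\lambda>0$ and $\alpha=\alpha_0+\sqrt\lambda$. This includes $\lambda=1$, the value used in the original proof.
- For the algorithm exactly as printed, take $\lambda=4\alpha_0^2$ and $\alpha=3\alpha_0$, which depend on neither $\beta$ nor $\eta$. If $\alpha_0\ge2/\sqrt{1-\eta}$, then (B) holds for every $\beta\ge0$. Otherwise $\text{regret}(T)\le T<e^{4/(1-\eta)}=\mathcal{O}(1)$.

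In both cases $\alpha$ and $\gamma$ are $\mathcal{O}(\sqrt{\ln(TK/\delta)})$. For $T\ge2$, the regret is therefore

$$\mathcal{O}\Big(\sqrt{dKT\,\ln T\,\ln(KT/\delta)}\Big)$$

with probability $1-\delta$, which implies (1). The main text of Chou et al. (2014) discounts by $\eta^2$ where their pseudo-code discounts by $\eta$. Our proof covers both, since it only needs the weights of the pseudo-rewards to sum to at most $1/(1-\eta)$.

The hypothesis "(A) or (B)" cannot be removed from Theorem 3, as the following result shows. It is proved in Appendix A.

**Proposition 4** *There is a constant $\eta\in(0,1)$ with the following property. Let $K=2$, $\lambda=1$ and $\alpha=\Theta(\sqrt{\ln T})$. Use (2) without a floor, and let exploration prefer action 1. For every large $T$, there is an instance with $d=\mathcal{O}(\ln T)$ and deterministic rewards on which the regret is $\Omega(T/\sqrt{\ln T})$ for all sufficiently small $\beta\ge0$.*

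## 4. Conclusion

Executed one level at a time, SupLinPRUCB is a sequence of fixed-design regressions. One concentration inequality validates their widths, one determinant bounds their sizes, and a geometric series adds up their costs. This gives the regret bound of Chou et al. (2014) with explicit constants and a smaller logarithmic factor. The only property of the pseudo-rewards that the bound needs is a bounded error, which follows from a floor or from a large enough value of $\beta+\sqrt\lambda$.

## Appendix A. Proof of Proposition 4

In this construction, repeated pseudo-rewards lock in a negative prediction along one direction. Real rewards along a nearby direction then push the error into a new coordinate and enlarge it.

We take $\beta=0$ until the last paragraph. Only level 1 matters. Put $\kappa=1/(4\gamma^2)$, and call an action *wide* at $\mathbf{x}$ if $\mathbf{x}^\top\hat{\mathbf{Q}}^{-1}\mathbf{x}>\kappa$. This is the exploration test at level 1.

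**The Instance.** Let $h=1-\eta$ be a small constant and $n=\lceil h^{-5/4}\rceil$. Below, $o(1)$ denotes a scalar or vector that tends to zero with $h$, uniformly in $T$ and in the stage $i$. In particular, $\eta^n/h=o(1)$. After fixing $h$ we take $T$ large, so that $\kappa=\Theta(1/\ln T)$ is as small as needed.

Let $D=\lceil\ln T\rceil$, and let $\mathbf{e}_0,\dots,\mathbf{e}_D$ be the standard basis of $\mathbb{R}^{D+1}$. Take $\mathbf{u}_1=\mathbf{0}$, $\mathbf{u}_2=\mathbf{e}_0$ and $r_{t,a}=\mu_{t,a}$. Put $\mathbf{v}_i=(4\mathbf{e}_i+3\mathbf{e}_{i+1})/5$. Choose an integer $k$ and $c>0$ with $c^2=15/k\in[25\kappa,50\kappa]$. The contexts come in three parts.

1. *Warm-up:* each $\mathbf{e}_i$ appears 50 times.
2. *Stages $i=0,\dots,D-1$:* first $\mathbf{v}_i$ appears $n$ times, then $c\,\mathbf{e}_i$ appears $k$ times.
3. *Remainder:* every context is $\mathbf{x}^\circ=\frac{\sqrt\kappa}{2}(\mathbf{e}_0+\mathbf{e}_D)$.

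All rewards lie in $[0,1]$, and the first two parts last $\mathcal{O}(\ln^2T)$ iterations.

**The Selected Actions.** We claim, by induction on time, that level 1 explores action 1 at every unit context and action 2 at every $c\,\mathbf{e}_i$.

Since $\sum_i\mathbf{v}_i\mathbf{v}_i^\top\preceq2\mathbf{I}$, the matrix $\hat{\mathbf{Q}}$ of action 1 has norm at most $51+2n+1/h<1/\kappa$. So action 1 is wide at every unit vector. After the warm-up this matrix is at least $51\mathbf{I}$, so action 1 is not wide at $c\,\mathbf{e}_i$.

For action 2, put $\mathbf{Q}=\mathbf{I}+\mathbf{V}$ and $W_j=(1-\eta^j)/h$. In the second half of stage $i$,

$$\hat{\mathbf{Q}}=\mathbf{Q}+W_n\mathbf{v}_i\mathbf{v}_i^\top+\mathbf{E},\qquad \mathbf{0}\preceq\mathbf{E}\preceq(\eta^n/h)\,\mathbf{I}\preceq\mathbf{I}. \tag{5}$$

Here $\mathbf{Q}$ is diagonal with entries in $[1,16]$, and $Q_{i+1,i+1}=1$. The unit vector $\mathbf{f}=(3\mathbf{e}_i-4\mathbf{e}_{i+1})/5$ is orthogonal to $\mathbf{v}_i$, so Cauchy–Schwarz gives

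$$\mathbf{e}_i^\top\hat{\mathbf{Q}}^{-1}\mathbf{e}_i\ge\frac{(\mathbf{e}_i^\top\mathbf{f})^2}{\mathbf{f}^\top\hat{\mathbf{Q}}\mathbf{f}}\ge\frac{9}{185}>\frac1{25}.$$

Thus action 2 is wide at $c\,\mathbf{e}_i$, which proves the claim.

**The Estimates.** The weight vector of action 1 stays zero. For action 2, put $\boldsymbol\theta=\mathbf{w}-\frac{15}{16}\mathbf{e}_0$, and shift each pseudo-reward $p$ at a context $\mathbf{x}$ to $q=p-\frac{15}{16}\mathbf{e}_0^\top\mathbf{x}$. From the end of stage 0 on, $\mathbf{z}=15\mathbf{e}_0=\frac{15}{16}\mathbf{Q}\mathbf{e}_0$. Hence $\hat{\mathbf{Q}}\boldsymbol\theta$ equals the discounted sum of the vectors $q\mathbf{x}$.

All pseudo-rewards in the warm-up and in stage 0 are zero. So $|q|\le15/16$ in the warm-up, and $q=y_0:=-3/4$ in stage 0. For $i\ge1$, let $y_i$ be the value of $\mathbf{v}_i^\top\boldsymbol\theta$ when stage $i$ starts. We prove by induction that

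- (a) every $q$ in stage $i$ equals $y_i(1+o(1))$;
- (b) at the end of stage $i$, $\ \boldsymbol\theta=y_i\big(\tfrac18\mathbf{e}_i+\tfrac32\mathbf{e}_{i+1}+o(1)\big)$.

For small $h$, statement (b) gives $y_{i+1}=(6/5+o(1))y_i\le1.1\,y_i<0$ and $\|\boldsymbol\theta\|_{\mathbf{Q}}\le2|y_{i+1}|$. With (a), it also shows that every $q$ so far has $|q|\le2|y_{i+1}|$. Only these inequalities are carried to the next stage, so the error terms do not accumulate.

Statement (a) holds for $i=0$. For $i\ge1$ we have $\mathbf{v}_i^\top\mathbf{w}=\mathbf{v}_i^\top\boldsymbol\theta$. While this number is negative, the cap in (2) is inactive and $q=\mathbf{v}_i^\top\boldsymbol\theta$. Marking new values with primes, the $j$-th update of the stage reads $\hat{\mathbf{Q}}'\boldsymbol\theta'=(\eta\hat{\mathbf{Q}}+\mathbf{v}_i\mathbf{v}_i^\top)\boldsymbol\theta$, that is,

$$\boldsymbol\theta'=\boldsymbol\theta-h(\hat{\mathbf{Q}}')^{-1}\mathbf{Q}\boldsymbol\theta.$$

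Since $\hat{\mathbf{Q}}'\succeq\mathbf{Q}$, this update does not increase $\|\boldsymbol\theta\|_{\mathbf{Q}}$. Since also $\hat{\mathbf{Q}}'\succeq W_j\mathbf{v}_i\mathbf{v}_i^\top$, Cauchy–Schwarz gives

$$|\mathbf{v}_i^\top(\boldsymbol\theta'-\boldsymbol\theta)|\le hW_j^{-1/2}\|\boldsymbol\theta\|_{\mathbf{Q}}\le2hW_j^{-1/2}|y_i|.$$

As $W_j\ge\frac12\min(j,1/h)$, the total change over $n$ updates is $\mathcal{O}(h\sqrt n+h^{3/2}n)|y_i|=o(1)|y_i|$. In particular, $\mathbf{v}_i^\top\boldsymbol\theta$ stays negative, and (a) follows.

For (b), combine (5) and (a) at the end of the stage:

$$(\mathbf{Q}+W_n\mathbf{v}_i\mathbf{v}_i^\top+\mathbf{E})\boldsymbol\theta=W_n\,y_i(1+o(1))\,\mathbf{v}_i+\mathbf{b}.$$

The vector $\mathbf{b}$ collects the older pseudo-rewards, so $\|\mathbf{b}\|\le2|y_i|\eta^n/h$. Without $\mathbf{E}$ and $\mathbf{b}$, the solution would be

$$\boldsymbol\theta_0=y_i(1+o(1))\,\frac{\mathbf{Q}^{-1}\mathbf{v}_i}{1/W_n+\mathbf{v}_i^\top\mathbf{Q}^{-1}\mathbf{v}_i}.$$

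Now $Q_{i,i}=16$, so $\mathbf{Q}^{-1}\mathbf{v}_i=\frac1{20}\mathbf{e}_i+\frac35\mathbf{e}_{i+1}$ and $\mathbf{v}_i^\top\mathbf{Q}^{-1}\mathbf{v}_i=\frac25$, while $1/W_n=o(1)$. The difference $\boldsymbol\theta-\boldsymbol\theta_0=\hat{\mathbf{Q}}^{-1}(\mathbf{b}-\mathbf{E}\boldsymbol\theta_0)$ has norm $o(1)|y_i|$. This proves (b).

**The Regret.** After the last stage, for large $T$, action 2 has

$$\mathbf{w}^\top\mathbf{x}^\circ\le\frac{\sqrt\kappa}{2}\Big(1-\frac34\cdot1.1^{D-1}\Big)<-2.$$

Because $\|\mathbf{x}^\circ\|^2<\kappa$, neither action is wide at $\mathbf{x}^\circ$, and level 1 never changes again. At that level, $\text{ucb}_2<-3/2$ and $\text{ucb}_1>0$. Whether the algorithm exploits or eliminates, it selects action 1 in all the remaining $T-\mathcal{O}(\ln^2T)$ iterations. Each costs $\sqrt\kappa/2=\Omega(1/\sqrt{\ln T})$, and no iteration has negative regret.

Finally, fix $T$ and this instance. The level-1 comparisons used above are finitely many strict inequalities between quantities that are continuous in $\beta$. The same actions are therefore selected for every sufficiently small $\beta>0$. ■
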